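# The Price of Reward-Relevance Filtering under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

When only a sparse component of the state affects rewards, the optimal policy is immune to changes in the dynamics of the remaining state. We determine how much offline data a *learned* policy needs to share this immunity. Consider a linear MDP with $k$ relevant features out of $d$, under a restricted eigenvalue condition. The usual sparse rate asks for $k\log d/\epsilon^2$ trajectories to reach regret $\epsilon$. If the irrelevant dynamics can change while the features keep their scale, we show that order $k^{3/2}\log d/\epsilon^2$ trajectories are necessary and sufficient. If the change is unrestricted, the exponent is $2$. The lower bounds cover nonlinear policies and hold when the transition kernel is known. They also show that the signal-strength condition of reward-filtered fitted-Q-iteration is, up to a constant, the weakest under which immunity is free.

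## 1 Introduction

Logged data usually record far more than a task requires, and a policy learned from them is deployed later. In the meantime, parts of the environment that never affected the reward may change. For example, a dashboard that summarizes a patient's condition may be redesigned while the patient's physiology stays the same. A good policy should survive such changes.

A. Zhou (2024) models this structure by a sparse reward-relevant component that may drive the rest of the state but is never driven by it. Her method selects features by thresholded LASSO on the rewards and runs fitted-Q-iteration on them. For fixed horizon, her regret bound has order
$$\eta=\sqrt{k\log d/n}.$$
Her analysis assumes that every coefficient above the noise level $\sqrt{\log d/n}$ exceeds it by a factor of up to $\sqrt k$. She names protection against distribution shift as a reason to filter, but her guarantee concerns the training environment. We ask whether the rate $\eta$ can be kept under shift when the signal condition is weakened.

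It cannot, and we find the exact cost. Let $b$ be the guaranteed size of the coefficients above the noise level. Let $R\ge2$ bound the scale of the irrelevant features at deployment. For fixed horizon and suitable constants $c,C$, the rate $\eta$ is attainable when $b\ge C\eta$. When $b\le c\eta$, the minimax regret has order
$$\min\bigl\{\,k^{1/2}\eta,\;\; k^{1/4}R^{1/2}\eta,\;\; R\eta^2/b\,\bigr\}.$$
Without a signal condition, small regret $\epsilon$ therefore costs $\min\{Rk^{3/2},k^2\}\log d/\epsilon^2$ trajectories. For unrestricted shifts, weakening the signal condition by a constant factor multiplies the regret by $\sqrt k$.

Our main contribution is the lower bound. We complement it with an estimator that attains the rate at every horizon, up to factors polynomial in the horizon.

## 2 Preliminaries

We consider an undiscounted MDP with horizon $T$, finitely many actions and known features $\phi(s,a)\in\mathbb R^d$, $d\ge2$. Mean rewards satisfy $|r_t(s_t,a_t)|\le1$ almost surely under every policy. They are observed with conditionally centered $1$-subgaussian noise. As in A. Zhou (2024), policies are Markov and possibly randomized, unless we say otherwise. The regret of $\pi$ in $M$ is $\operatorname{Reg}(\pi;M)=\mathbb E[v_1^*(s_1)-v_1^\pi(s_1)]$.

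The data consist of $T$ independent batches of $n$ trajectories from a behavior policy $\pi_b$. Let $\Phi_t$ be the $n\times d$ feature matrix of batch $t$ at stage $t$. We write $\lambda=\sqrt{2\log d/n}$, and $\mathbb R^J$ for the vectors in $\mathbb R^d$ supported on $J$. Unmarked norms are Euclidean or operator norms.

**Assumption 1 (Linear MDP).** Rewards and transition kernels are linear in $\phi$.

## 3 Related work

**Sparsity in offline reinforcement learning.** Hao et al. (2021) give upper and lower bounds for sparse linear MDPs. Tran et al. (2026) allow partial coverage and corrupted training data. Efroni et al. (2022) learn online with exogenous coordinates that evolve independently of the controlled ones. These works evaluate the policy in the MDP that underlies the data.

**Distribution shift.** The closest formulation is that of Aaronson, Lee and Li (2026). They show that a sparse hypothesis transfers when the shift preserves the features used by both the target and the hypothesis. Our shifts preserve only the relevant features, so the learner pays for its own selection errors. Schmidt et al. (2018) prove a polynomial cost of robustness for perturbations of all coordinates, including the informative ones.

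**Variable selection.** The signal condition above comes from S. Zhou (2010, Theorem 6.3), who also notes that a higher threshold removes the extra variables under it. Song and Cheng (2018) show that forbidding false positives has a logarithmic cost for independent Gaussian designs. Chen et al. (2026) prove that variable selection needs $k^2$ measurements when the signal and noise may depend on the design. Our noise is independent Gaussian.

**This work.** We know of no earlier lower bound for our criterion beyond the usual sparse rate. Bounds for variable selection do not give one, because a policy can read a doubtful coordinate and then clip it or check it against others.

We borrow several ideas. Cai and Guo (2017) hide one coefficient of size $k\log d/n$ behind many weak ones. We hide a vector of norm $\sqrt{k\log d/n}$, on any of exponentially many supports, with $d$ polynomial in $k$. The second-moment method follows Ingster, Tsybakov and Verzelen (2010). Theorem 2 uses the fact that $O(\sqrt k)$ voters control a majority (Ben-Or and Linial, 1985). Our estimator combines pairwise comparisons in the style of Lepski (1990) with the idea, used by Efroni et al. (2022), of intersecting a candidate set with the true one.

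## 4 Structure

We use the decomposition of A. Zhou (2024), making explicit which features belong to the relevant coordinates.

**Assumption 2 (Reward-irrelevant decomposition).** There are an unknown set $\rho$ of state coordinates and an unknown set $J$ of at most $k$ features, each depending only on $(s^\rho,a)$, such that
$$r_t=\beta_t^\top\phi\ \text{ with }\beta_t\in\mathbb R^J,\qquad P_t(s_{t+1}^\rho\in\cdot\mid s,a)=\sum_{j\in J}\phi_j(s,a)\,\mu_{t,j}(\cdot),$$
for finite signed measures $\mu_{t,j}$.

**Assumption 3 (Blockwise independence and homogeneity).** Transitions do not depend on $t$, and $s_{t+1}^\rho\perp s_{t+1}^{\rho_c}\mid s_t,a_t$.

**Definition 1 (Irrelevant shift).** For $R\in[2,\infty]$, an *$R$-shift* of $M$ is an MDP $M'$ with the same rewards, the same initial law of $s^\rho$ and the same transition kernel for $s^\rho$, in which
$$\mathbb E_\pi[\phi_j(s_t,a_t)^2]\le R^2\quad\text{for all }j\notin J,\text{ all }t\text{ and all }\pi.$$
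The *robust regret* $\operatorname{Reg}_R(\pi;M)$ is the supremum of $\operatorname{Reg}(\pi;M')$ over $R$-shifts.

**Interpreting Definition 1.** For standardized features, $R=2$ allows each irrelevant feature at most to double in scale, while its dependence on everything else may change. A policy that reads only $s^\rho$ has the same regret in every shift.

### 4.1 Implications for decisions

Let $V_\theta(s)$ be $\max_a\theta^\top\phi(s,a)$ clipped to $[-T,T]$. For $\theta\in\mathbb R^J$ define
$$\mathcal T_t\theta=\beta_t+\int V_\theta\,d\mu_t\in\mathbb R^J.$$
Set $\theta^*_{T+1}=0$ and $\theta^*_t=\mathcal T_t\theta^*_{t+1}$.

**Assumption 4 (Coverage and sparse eigenvalues).** For some $\Lambda\ge3$:

- (a) $\mathbb E_\pi[(v^\top\phi(s_t,a_t))^2]\le\Lambda\|v\|^2$ for all $v\in\mathbb R^J$, all $t$ and all history-dependent $\pi$.
- (b) $\mathbb E_{\pi_b}[(v^\top\phi(s_t,a_t))^2]\ge\|v\|^2/\Lambda$ for all $v\in\mathbb R^J$ and all $t$.
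- (c) With probability at least $0.99$, $\|\Phi_tv\|^2/n\ge\|v\|^2/\Lambda$ for all $t$ and all $2k$-sparse $v$.

**Proposition 1.** Under Assumptions 2 and 4(a), $q_t^*=\theta_t^{*\top}\phi$ in every shift. The greedy policy $\pi$ of any $\theta_1,\dots,\theta_T\in\mathbb R^d$ satisfies
$$\operatorname{Reg}_R(\pi;M)\le2\sum_{t}\Bigl(\sqrt\Lambda\,\|(\theta_t-\theta_t^*)_J\|+R\,\|(\theta_t)_{J^c}\|_1\Bigr).$$

Errors on relevant features are charged in $\ell_2$. False positives are charged in $\ell_1$, because a shift can make them all point the same way.

## 5 Method

The method estimates $\theta^*$ and then thresholds it. For a sufficiently large absolute constant $C_0$, put
$$\delta=C_0T\sqrt{\Lambda k\log(dT)/n},\qquad\bar\eta=9\Lambda T\delta.$$

**Algorithm 1 (Shift-robust filtered fitted-Q-iteration).** The input is a threshold $\tau_0$.

1. For each $I\subseteq[d]$ with $|I|\le k$, set $\theta^I_{T+1}=0$. For $t=T,\dots,1$, regress the observed reward plus $V_{\theta^I_{t+1}}(s_{t+1})$ on $\Phi_t$. Let $u_t^I$ be the least-squares solution over *all* $k$-sparse vectors, and let $\theta_t^I$ be its restriction to $I$.
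2. Call $I$ *closed* if $\|u_t^I-\theta_t^I\|\le2\delta$ for every $t$.
3. Choose a set $\hat J$ of size at most $k$ that passes both tests below for every $t$. If there is none, take $\hat J=\emptyset$.
   - (i) $\|(u_t^I)_{\hat J^c}\|\le\delta$ for every $I\subseteq\hat J$.
   - (ii) $\|\theta_t^I-\theta_t^{\hat J}\|\le6\Lambda T\delta$ for every closed $I\subseteq\hat J$.
4. Zero the entries of $\theta_t^{\hat J}$ of magnitude at most $\tau_0$, and return the greedy policy.

The tests keep the irrelevant dynamics from amplifying errors across stages.

**Why not use a standard threshold?** Suppose the estimate has $\ell_2$ error $\eta$ and $R$ is constant. Proposition 1 then gives a bound of order $\sqrt k\,\tau_0+\eta^2/\tau_0$. The LASSO level $\tau_0\asymp\lambda$ and the level $\tau_0\asymp\eta$ that excludes all false positives both give $\sqrt k\,\eta$. Their geometric mean gives $k^{1/4}\eta$.

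## 6 Analysis

### 6.1 Preliminaries: signal strength

**Assumption 5 (Beta-min on strong signals).** Each entry of each $\theta_t^*$ has magnitude at most $\lambda$ or at least $b$.

This is vacuous for $b\le\lambda$. Let $\rho_0\le k$ be the least integer with $\sum_j\min(\beta_j^2,\lambda^2)\le\rho_0\lambda^2$. Theorem 1 of A. Zhou (2024) imposes the same kind of gap on the reward coefficients, with $b$ a large multiple of $\lambda\sqrt{\rho_0}$. Our hard instances have the gap in both $\beta$ and $\theta^*$. They also have $\rho_0\asymp k$, so her condition reads $b\ge C\eta$.

Let $\mathcal M_T(b)$ be the class of problems satisfying Assumptions 1–5, and define
$$\Psi(x)=\begin{cases}\min\{k^{1/2}x,\ k^{1/4}R^{1/2}x,\ Rx^2/b\},&b<2x,\\ x,&b\ge2x.\end{cases}$$

### 6.2 Main results

Below, $c,C>0$ are absolute constants, which we have not optimized.

**Theorem 1 (Lower bound).** Let $k\ge C$, $d\ge k^3$, $n\ge Ck^2\log d$, $R\ge2$, $b\le c\eta$ and $T\in\{1,2\}$. For every algorithm there is $M\in\mathcal M_T(b)$ on which its output satisfies
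$$\Pr\bigl(\operatorname{Reg}_R(\hat\pi;M)\ge c\,\Psi(\eta)\bigr)\ge1/3.$$
This remains true if the algorithm is given the initial law and the transition kernel. Moreover:

- There are two actions, and $\pi_b$ is uniform.
- All features are bounded by $R+2$, before and after the shift.
- With probability at least $0.99$, each $\Phi_t/\sqrt n$ has restricted isometry constant at most $0.01$ at order $2k$ and satisfies the restricted eigenvalue condition $\mathrm{RE}(k,4)$.
- For $T=2$, the initial coordinates are independent. The shift changes only the irrelevant transitions and preserves Assumptions 1–3.

The instance contains $p$ groups of coordinates that all appear to predict the reward. One group is irrelevant. Its apparent effect is carried by $\Theta(k)$ weak relevant coordinates, each too faint to locate. In training, one random group signals the correct action. At deployment, the irrelevant group signals the opposite action, and the policy cannot tell which group to believe.

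The group signals are rare and large, so one might suspect that heavy tails cause the loss. The next theorem rules this out.

**Theorem 2 (Light tails).** Let $k\ge C$, $d\ge k^3$, $n\ge k^3\log d$ and $b\le ck^{-1/4}\eta$. For every algorithm there is $M\in\mathcal M_1(b)$ with
$$\Pr\bigl(\operatorname{Reg}_2(\hat\pi;M)\ge ck^{1/4}\eta\bigr)\ge1/3,$$
in which $v^\top\phi$ is $1.01$-subgaussian under $\pi_b$ for every $2k$-sparse unit vector $v$.

**Theorem 3 (Upper bound).** Suppose Assumptions 2, 4 and 5 hold, with any horizon $T$. For a threshold determined by $(\bar\eta,k,R,b)$, Algorithm 1 satisfies
$$\operatorname{Reg}_R(\hat\pi;M)\le10\sqrt\Lambda\,T\,\Psi(\bar\eta)$$
with probability at least $0.98$.

For fixed $T$ and $\Lambda$ we have $\bar\eta\asymp\eta$, so the bounds match. On the instances of Theorem 1 without a shift, Algorithm 1 with $\tau_0=0$ has regret $O(\eta)$. The extra factor is thus entirely the cost of robustness.

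The construction also shows that the support-recovery statement in Theorem 1 of A. Zhou (2024) needs its factor $\sqrt{\rho_0}$, whatever method is used.

**Corollary 1.** Let $k,d,n$ be as in Theorem 2. For every rule selecting a set $\mathcal I$, there is a one-step instance with the design guarantees of Theorem 1 and the following properties. Every coefficient above $\lambda$ in magnitude has magnitude at least $c\lambda\sqrt{\rho_0}$. With probability at least $1/2$, either $\mathcal I$ misses such a coefficient or $|\mathcal I|>2\rho_0$.

## Appendix A. Further discussion

We do not determine the optimal power of $T$, and Algorithm 1 uses exhaustive search. The hard designs are nearly orthonormal on sparse vectors, but their full covariance is ill-conditioned. A condition on all eigenvalues may permit better rates.

The two-step instance relies on the policy being Markov, since the first state reveals the correct second action. The one-step instance applies to all policies, but its two state components start out dependent.

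## Appendix B. Proofs

The standard facts (F1)–(F4) are stated in Section B.4.

### B.1 Proof of the characterization

*Proof of Proposition 1.* The recursion for $\theta^*$ uses only the rewards and the relevant kernel, and clipping is almost surely inactive. Backward induction gives the first claim.

Fix a shift and put $e_t=|(\theta_t-\theta_t^*)^\top\phi|$. The performance-difference identity and greediness give
$$\operatorname{Reg}(\pi;M')=\sum_t\mathbb E_\pi[v_t^*(s_t)-q_t^*(s_t,a_t)]\le\sum_t\mathbb E_\pi[e_t(s_t,\pi_t^*(s_t))+e_t(s_t,a_t)].\tag{1}$$
Each term on the right is the mean of $e_t(s_t,a_t)$ under some policy in $M'$. Features outside $J$ contribute at most $R\|(\theta_t)_{J^c}\|_1$ to it.

The process $(s_t^\rho,a_t)_t$ has the same law as in $M$ under a history-dependent policy, namely the one that draws $a_t$ from its conditional law given $(s^\rho_{1:t},a_{1:t-1})$. Assumption 4(a) therefore bounds the contribution of $J$. ∎

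### B.2 Intermediate results

Put $L=\log d$, $\ell=\lfloor k/4\rfloor\ge k/5$ and $\alpha=10^{-4}$. Assume $d\ge k^3$ and $n\ge Ck^2L$. Terms $o(1)$ tend to zero as $k\to\infty$, uniformly in the other parameters.

**A latent regression.** Fix positive integers $p,m$ with $pm\le\ell$, and $D\in[d/2,d]$. Let $X$ be uniform either on $\Omega=\{\pm\sqrt p\,e_i:i\le p\}$ or on $\{\pm1\}^p$. In both cases $\|X\|^2=p$ and $\mathbb EXX^\top=I$.

Given a nonempty $F\subseteq[p]$, draw a uniform $\ell$-subset $H\subset[D]$ and an independent standard Gaussian $p\times D$ matrix $G^0$. Set
$$G=G^0+\alpha\sqrt{\tfrac L{|F|}}\,\mathbf 1_F\mathbf 1_H^\top,\qquad\Gamma=\frac{\alpha G}{\sqrt{\ell L}},\qquad w=\alpha\sqrt{\tfrac Ln},\qquad\tau=\alpha^3\sqrt{\tfrac{\ell L}{n|F|}}.$$
The triple $(F,H,G)$ is an *instance*. Let $B\in\mathbb R^D$ have independent entries uniform on $[-\sqrt3,\sqrt3]$, independent of $X$, and define
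$$Z=B+\Gamma^\top X,\qquad S=\sum_{i\notin F}X_i,\qquad f=\tau S+w\sum_{h\in H}Z_h.$$
With $\gamma=G^0\mathbf 1_H/\sqrt\ell\sim N(0,I_p)$, we have $w\Gamma\mathbf 1_H=\tau\mathbf 1_F+\alpha^2\gamma/\sqrt n$. Hence
$$f=\bigl(\tau\mathbf 1+\alpha^2\gamma/\sqrt n\bigr)^\top X+w\sum_{h\in H}B_h.\tag{2}$$
The location of $F$ has disappeared from this expression.

**The MDPs.** Spread each $X_i$ over $m$ coordinates:
$$W_i=m^{-1/2}X_i\mathbf 1+\bigl(I-m^{-1}\mathbf 1\mathbf 1^\top\bigr)N_i\in\mathbb R^m,$$
where the $N_i$ are independent uniform sign vectors. Since $X_i=\mathbf 1^\top W_i/\sqrt m$, the function $f$ is linear in $(W,Z)$. Its coefficients are $\tau/\sqrt m$ on $W_i$ for $i\notin F$, and $w\le\lambda$ on $Z_H$. All others are zero. Actions are $\pm1$, $\pi_b$ is uniform, and reward noise is $N(0,1)$.

- The *one-step MDP* has state $(W,Z)$, features $(aW,aZ)$ and mean reward $af$.
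- The *two-step MDP* has state $(\omega,W,Z)$ with $\omega\in\Omega$, and features $(\psi(\omega),aW,aZ)$. Here $\psi$ is the orthonormal trigonometric basis on $2p$ points, which contains the constant $1$ and is bounded by $\sqrt2$. Initially all coordinates are independent, with $\omega$ uniform and the others uniform on $[-\sqrt3,\sqrt3]$. A transition generates $(W,Z)$ from $X=\omega$ and redraws $\omega$ uniformly. The rewards are $r_1=0$ and $r_2=af$.

Choose $D$ so that there are $d$ features. The relevant coordinates are $W_i$ for $i\notin F$, $Z_H$, and $\omega$ when present. They carry at most $pm+\ell+2p\le k$ features. The kernel depends only on $\omega$, so it is linear in $\psi(\omega)$. Given the state, the new $\omega$, the groups $W_i$ and the entries $Z_h$ are mutually independent. Thus Assumptions 1–3 hold. The initial law and the kernel depend on the instance only through $G$.

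Call an instance *regular* if every submatrix of $\Gamma$ with at most $2k$ columns has norm at most $0.002$.

**Lemma 1 (Regularity).** For each $F$, the instance is regular with probability $1-o(1)$. A regular instance satisfies Assumption 4 with $\Lambda=3$, with part (a) holding for all $2k$-sparse $v$. It also has the restricted isometry and eigenvalue properties in Theorem 1.

*Proof.* By (F1) and a union bound, with probability at least $1-d^{-k}$ all such submatrices of $G^0$ have norm at most $\sqrt p+\sqrt{2k}+\sqrt{6kL}\le5\sqrt{kL}$. The rank-one term of $G$ has norm $\alpha\sqrt{\ell L}$. The submatrices of $\Gamma$ therefore have norm at most $12\alpha$.

Consider the last stage under $\pi_b$. The entries of $\phi^0=(\psi(\omega),aX,aN,aB)$ are orthonormal, where $\psi$ is omitted in the one-step MDP. For $2k$-sparse $v$, substituting the definitions of $W$ and $Z$ gives $v^\top\phi=\tilde v^\top\phi^0$. The vector $\tilde v$ is an isometric image of $v$ plus $\Gamma v_Z$ in the $X$ coordinates. It is $3k$-sparse, and
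$$\bigl|\,\|\tilde v\|-\|v\|\,\bigr|\le0.002\|v\|.\tag{3}$$
This gives Assumption 4(b). Actions do not affect states and have probability $1/2$ under $\pi_b$, so it also gives 4(a).

Products of two entries of $\phi^0$ are bounded by $k$. They have variance at most $3$ for distinct entries and at most $k$ for equal ones. By (F2), with probability $1-o(1)$ the empirical Gram matrix of $\phi^0$ is within $10^{-3}/k$ of the identity off the diagonal and within $10^{-3}$ on it. Its principal submatrices of order $3k$ are then within $0.004$ of the identity in norm. With (3), this gives restricted isometry constant at most $0.01$. At the first stage of the two-step MDP, the same argument applies with $\phi^0=\phi$.

Finally, a vector in the $\mathrm{RE}(k,4)$ cone has $\|v\|_1\le5\sqrt k\|v\|$. Split it into pieces $v^{(i)}$ of $k$ entries, in decreasing order of magnitude. Then $\sum_i\|v^{(i)}\|\le\|v\|+\|v\|_1/\sqrt k\le6\|v\|$. Applying restricted isometry to each pair of pieces yields $\|\Phi_tv\|^2/n\ge0.64\|v\|^2$. ∎

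Let $\mathcal D$ consist of $2n$ independent copies of $(X,Z,y)$, where $y=f+N(0,1)$. The data from either MDP can be simulated from $\mathcal D$ without knowing the instance.

For $x$ with $\|x\|^2=p$, define a deployment vector $Z'$ as follows. For $h\in H$, let $Z'_h=B'_h+(\Gamma^\top x)_h$, with $B'$ a fresh copy of $B$. The other entries are independent and uniform on $[-3,3]$.

**Lemma 2 (The irrelevant set is invisible).** There is a law $Q$, not depending on $x$ and depending on $F$ only through $|F|$, with the following property. For all $F$ and $x$, the law of $(G,\mathcal D,Z')$, averaged over $H$ and $G^0$, is within $o(1)$ of $Q$ in total variation.

*Proof.* **Step 1: a more informative experiment.** Stack the samples as $\mathbf X,\mathbf B,\mathbf y$. Split the noise into independent $N(0,I/2)$ vectors $\xi_1,\xi_2$. By (2),
$$\mathbf y=\tau\mathbf X\mathbf 1+\mathbf y_1+\mathbf y_2,\qquad\mathbf y_1=\tfrac{\alpha^2}{\sqrt n}\mathbf X\gamma+\xi_1,\qquad\mathbf y_2=w\mathbf B\mathbf 1_H+\xi_2.$$
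The Gram matrix estimate in Lemma 1 gives $\|\mathbf X\|^2\le4n$ with probability $1-o(1)$. On this event we may write $\xi_1=\alpha^2\mathbf X\gamma'/\sqrt n+\xi_3$. Here $\gamma'\sim N(0,I_p)$ and $\xi_3\sim N(0,I/2-\alpha^4\mathbf X\mathbf X^\top/n)$ are independent given $\mathbf X$. So $\mathbf y_1$ can be simulated from $\mathbf X$ and $U=(\gamma+\gamma')/\sqrt2$.

The matrix $\mathbf X$ is independent of $(G,U,\mathbf B,\mathbf y_2,Z')$. It therefore suffices to compare this tuple with a fixed law $Q_0$. Under $Q_0$ all entries are independent. Those of $G$ and $U$ are standard Gaussian, those of $\mathbf B$ and $\mathbf y_2$ keep their marginal laws, and those of $Z'$ are uniform on $[-3,3]$.

Given $H$, each $(\Gamma^\top x)_h$ is Gaussian with absolute mean at most $\alpha^2$ and variance at most $\alpha^2/L$. Hence
$$\Pr\bigl(|(\Gamma^\top x)_h|>1\bigr)\le d^{-3}.\tag{4}$$
At a cost of $o(1)$, we clip these values to $[-1,1]$ in the definition of $Z'$.

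Given $H$, the density of the tuple with respect to $Q_0$ is now a product
$$\mathcal L_H=\mathcal L^1_H(G,U)\,\mathcal L^2_H(\mathbf B,\mathbf y_2)\,\mathcal L^3_H(Z'\mid G).$$
Fix $H,H'$, and put $O=H\cap H'$ and $j=|O|$. We bound $\mathbb E_{Q_0}[\mathcal L_H\mathcal L_{H'}]$.

**Step 2: the deployment vector.** Each $h\in H$ contributes to $\mathcal L^3_H$ a factor with values in $\{0,\sqrt3\}$ and mean one. Integrating over $Z'$ gives $3^{j/2}$ for every $G$. The remaining two factors are independent under $Q_0$.

**Step 3: the loadings.** Let $e=\mathbf 1_H/\sqrt\ell$, $e'=\mathbf 1_{H'}/\sqrt\ell$ and $\vartheta_i=\alpha\sqrt{\ell L/|F|}\,\mathbb 1\{i\in F\}$. Given $H$, the rows $(G_i,U_i)$ are independent and $U_i\sim N(0,1)$. Given $U_i$, we have $e^\top G_i\sim N(\vartheta_i+U_i/\sqrt2,\,1/2)$, and the part of $G_i$ orthogonal to $e$ is an independent standard Gaussian. In the notation of (F4), row $i$ has density
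$$K_{1/\sqrt2}(e^\top G_i,Y_i),\qquad Y_i=U_i+\sqrt2\,\vartheta_i.$$

Under $Q_0$, the variables $e^\top G_i$ and $e'^\top G_i$ have correlation $j/\ell$ and are independent of $Y_i$. Put $z=j/(2\ell)\le1/2$. By (F4) and a Gaussian integral, row $i$ contributes
$$\mathbb EK_z(Y_i,Y_i)=\frac{\mathbb E\exp\bigl(zY_i^2/(1+z)\bigr)}{\sqrt{1-z^2}}=\frac1{1-z}\exp\Bigl(\frac{2z\vartheta_i^2}{1-z}\Bigr)\le e^{2z+4z\vartheta_i^2}.$$
Since $p\le\ell$ and $\sum_i\vartheta_i^2=\alpha^2\ell L$, the product over rows is at most $e^{j(1+2\alpha^2L)}$.

**Step 4: the weak coefficients.** Consider one sample. Integrating out $B_{H\setminus O}$ and $B_{H'\setminus O}$ shows that its contribution is
$$1+\chi^2\bigl(P_{B_O,y_2}\,\|\,P_{B_O}\otimes P_{y_2}\bigr).$$
By data processing, this does not decrease if we replace $y_2$ by $V+N(0,1)$, where $V=\sqrt2\,w\sum_{h\in O}B_h$.

The variable $V$ is centered with variance $v=2w^2j\le1/4$. It satisfies $\mathbb Ee^{uV}\le e^{u^2v/2}$, because $\sinh(\sqrt3u)/(\sqrt3u)\le e^{u^2/2}$. Let $\varphi$ be the standard normal density. By Jensen's inequality, the density of $V+N(0,1)$ is at least $e^{-v/2}\varphi$. The contribution is therefore at most
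$$e^{v/2}\,\mathbb E\!\int\frac{\varphi(y-V)^2}{\varphi(y)}\,dy=e^{v/2}\,\mathbb Ee^{V^2}\le\frac{e^{v/2}}{\sqrt{1-2v}}\le e^{5v/2}.$$
The $2n$ samples together contribute at most $e^{10\alpha^2Lj}$.

**Step 5: averaging.** We have shown that $\mathbb E_{Q_0}[\mathcal L_H\mathcal L_{H'}]\le\zeta^j$ with $\zeta=5d^{1/4}$. A given set of $i$ indices lies in a uniform $H'$ with probability at most $(\ell/D)^i$. Expanding $\zeta^j=\prod_{h\in H}(1+(\zeta-1)\mathbb 1\{h\in H'\})$ gives
$$\mathbb E\zeta^j\le(1+\zeta\ell/D)^\ell\le\exp(10d^{-1/12}),$$
since $\ell^2\le d^{2/3}$ and $D\ge d/2$. The $\chi^2$ divergence of the mixture from $Q_0$ is thus $o(1)$, and so is the total variation distance. ∎

**The shifts.** Let $\tilde X$ be a possibly randomized function of $(F,X)$ that agrees with $X$ outside $F$. At the last stage, generate $W$ from $\tilde X$ instead of $X$, and replace $Z$ by $Z'$ with $x=X$. This changes only the irrelevant coordinates.

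**Lemma 3 (Reduction).** Let $F$ be uniform among sets of a fixed size $|F|\le10^{-4}\alpha^4p$, independently of $X$. Suppose that $\sigma:=\mathbb E|S|\ge\sqrt p/2$ and that
$$\mathbb E[g(\tilde X)S]\le\sqrt p/20\quad\text{whenever }|g|\le1.$$
Then, for large $k$, the following event has probability at least $0.36$ over the instance and the data: the instance is regular, and the learned policy has regret at least $\tau\sqrt p/20$ in the shift. This holds for every algorithm, even one that is given $G$.

*Proof.* Let $\hat a$ be the policy's last action at deployment. It is a randomized function of $(G,\mathcal D,Z',\tilde X)$, and this function does not depend on the instance. By Lemma 2,
$$\mathbb E[\hat a\mid F,X,\tilde X]=g(\tilde X)+o(1)$$
uniformly, for some $|g|\le1$. Hence $\mathbb E[\hat aS]\le0.12\sigma$.

Let $\Delta$ be the mean of $|S|-\hat aS$ given the instance and the learned policy. The law of $S$ is the same for each $F$, so $0\le\Delta\le2\sigma$. Since $\mathbb E\Delta\ge0.88\sigma$,
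$$\Pr(\Delta\ge\sigma/5)\ge0.68/1.8>0.37.$$

In a regular instance,
$$\mathbb E\Bigl|w\sum_{h\in H}Z_h\Bigr|\le1.01\,w\sqrt\ell=1.01\,\alpha^{-2}\tau\sqrt{|F|}\le0.011\,\tau\sqrt p.\tag{5}$$
The regret is $\mathbb E[|f|-\hat af]\ge\tau\Delta-0.022\,\tau\sqrt p$. This is at least $\tau\sqrt p/20$ when $\Delta\ge\sigma/5$. Lemma 1 completes the proof. ∎

### B.3 Proofs of the main results

*Proof of Theorem 1.* **Parameters.** Take $X$ uniform on $\Omega$ and $|F|=1$. Then $\tau\ge c_1\eta$ with $c_1=\alpha^3/3$. Set
$$m=\Bigl\lfloor\min\bigl\{\max(1,\sqrt\ell/R),\,(c_1\eta/b)^2\bigr\}\Bigr\rfloor,\qquad p=\bigl\lfloor\min\{mR^2/2,\ \ell/m\}\bigr\rfloor.$$
For $b\le c_1\eta$ we have $m\ge1$, $pm\le\ell$, $\tau/\sqrt m\ge b$ and
$$p\ge\tfrac18\min\bigl\{\ell,\ R\sqrt\ell,\ (c_1R\eta/b)^2\bigr\}.\tag{6}$$
In particular $p\ge10^4\alpha^{-4}$ once $k$ is large and $b/\eta$ is small.

**The shift.** Write $F=\{j\}$ and $X=\varsigma\sqrt p\,e_i$ with $\varsigma=\pm1$. If $i=j$, let $\tilde X=X$; then $S=0$. Otherwise let
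$$\tilde X=\varsigma\sqrt p\,(e_i-e_j),$$
so that $S=\varsigma\sqrt p$. On $\{i\ne j\}$, the measure-preserving map $(i,j,\varsigma)\mapsto(j,i,-\varsigma)$ fixes $\tilde X$ and negates $S$. Thus $\mathbb E[g(\tilde X)S]=0$ for every $g$. Also $\mathbb E|S|=(1-1/p)\sqrt p$. Lemma 3 applies.

The shifted entries of $W_j$ have second moment at most $p/m+1\le R^2$, and those of $Z$ have second moment $3$. So this is an $R$-shift. In the two-step MDP the new kernel again depends only on $\omega$ and has independent groups. It therefore preserves Assumptions 1–3.

**Membership in the class.** In a regular instance, $|f|\le\tau\sqrt p+2w\ell\le1$. By (4) and a union bound over $x\in\Omega$ and $h$, with probability $1-o(1)$ over the instance we always have $|Z_h|\le3$. The entries of $W$ are at most $\sqrt{p/m}+2$ in magnitude. Hence all features are bounded by $R+2$.

At the last stage $\theta^*=\beta$, which satisfies Assumption 5. At the first stage of the two-step MDP, (2) and the symmetry of $B$ give, for $\omega=\pm\sqrt p\,e_i$,
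$$q_1^*=\mathbb E_B\Bigl|\sqrt p\,\bigl(\tau+\alpha^2\gamma_i/\sqrt n\bigr)+w\sum_{h\in H}B_h\Bigr|.$$
Its coefficient on the constant feature is $\mathbb E|f|$, which is at least $\tau\ge b$ by (5). Every other coefficient in the basis $\psi$ has mean zero over $\gamma$ and is $\alpha^2/\sqrt n$-Lipschitz in $\gamma$. By (F1), all of them are at most $\lambda$ in magnitude with probability $1-o(1)$.

Discard the exceptional instances, which have total probability $o(1)$. By Lemma 3, some remaining instance has regret at least $\tau\sqrt p/20$ in its shift with probability at least $1/3$. By (6), this regret is at least $c\Psi(\eta)$. ∎

*Proof of Theorem 2.* Use the one-step MDP with $m=1$, $p=2\lfloor\ell/2\rfloor$, $X$ uniform on $\{\pm1\}^p$ and $|F|=\lceil20\sqrt p\rceil$. Then $\tau\asymp k^{-1/4}\eta$, so Assumption 5 holds. In a regular instance, $|f|\le\tau p+2w\ell\le1$ because $n\ge k^3L$. The entries of $(X,B)$ are independent, symmetric and $1$-subgaussian, so (3) gives the tail claim.

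If $|S|\le|F|$, draw $\tilde X_F$ uniformly among sign vectors with sum $-S$. This is possible because $p$ is even. Otherwise let $\tilde X=X$. This defines a $2$-shift.

Given any value of $S$ with $|S|\le|F|$, the vector $\tilde X$ is exchangeable, since $F$ is uniform, and it has sum zero. It is therefore uniform on the balanced sign vectors, whatever that value is. As $S$ is symmetric,
$$\mathbb E[g(\tilde X)S]\le\mathbb E\bigl[|S|\,\mathbb 1\{|S|>|F|\}\bigr]\le p/|F|\le\sqrt p/20.$$
Hölder's inequality and $\mathbb ES^4\le3(\mathbb ES^2)^2$ give $\mathbb E|S|\ge\sqrt{(p-|F|)/3}\ge\sqrt p/2$. Lemma 3 applies for large $k$, and $\tau\sqrt p\asymp k^{1/4}\eta$. ∎

*Proof of Corollary 1.* Use the preceding MDP with $F=\{j\}$ uniform, and subtract the known function $\tau\mathbf 1^\top X$ from $f$. The coefficients become $-\tau$ on $X_j$ and $w$ on $Z_H$. For large $k$ we have $\tau>\lambda$ and $\rho_0=\lceil1+\alpha^2\ell/2\rceil\le p/8$. Also $\tau\ge c\lambda\sqrt{\rho_0}$.

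By Lemma 2, the probability that $j\in\mathcal I$ and $|\mathcal I|\le2\rho_0$ is at most $1/4+o(1)$. Discarding the irregular instances proves the claim. ∎

*Proof of Theorem 3.* **Regression.** Fix $I\subseteq J$ and $t$. The vector $\theta^I_{t+1}$ lies in $\mathbb R^J$ and depends only on later batches. Condition on those batches and on the stage-$t$ state-action pairs of batch $t$. The targets then equal $\Phi_t\mathcal T_t\theta^I_{t+1}+\xi$, where $\xi$ has independent, centered, $(T+1)$-subgaussian entries.

Optimality of least squares gives
$$\|\Phi_t(u_t^I-\mathcal T_t\theta^I_{t+1})\|\le2\max_P\|P\xi\|,$$
where $P$ ranges over the projections onto spans of at most $2k$ columns of $\Phi_t$. Apply (F3), with a union bound over these spans, the at most $2^k$ sets $I$ and the $T$ stages. Together with Assumption 4(c), this shows that with probability at least $0.98$,
$$\|u_t^I-\mathcal T_t\theta^I_{t+1}\|\le\delta\quad\text{for all }I\subseteq J\text{ and all }t.\tag{7}$$
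We work on this event.

**Closed subsets of $J$ are accurate.** Let $I\subseteq J$ be closed. The residuals $\Delta_t=\theta_t^I-\mathcal T_t\theta^I_{t+1}$ lie in $\mathbb R^J$ and have norm at most $3\delta$. The errors $e_t=|(\theta_t^I-\theta_t^*)^\top\phi|$ satisfy
$$e_t(s,a)\le|\Delta_t^\top\phi(s,a)|+\mathbb E\bigl[\max_{a'}e_{t+1}(s_{t+1},a')\mid s,a\bigr].$$
Unroll this under the policy that follows $\pi_b$ through stage $t$ and maximizes the error afterwards. Jensen's and Minkowski's inequalities and Assumption 4(a) bound the $L_2(\pi_b)$ norm of $e_t$ by $3T\sqrt\Lambda\,\delta$. Assumption 4(b) then gives
$$\|\theta_t^I-\theta_t^*\|\le3\Lambda T\delta.\tag{8}$$

**Selection.** By (7), the set $J$ passes test (i) and is closed. By (8), it passes test (ii). So some set passes both tests.

Let $\hat J$ be any such set and put $I=\hat J\cap J$. The part of $u_t^I$ outside $\hat J$ has norm at most $\delta$ by test (i). The part outside $J$ has norm at most $\delta$ by (7). Hence $I$ is closed. Test (ii) and (8) give
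$$\|\theta_t^{\hat J}-\theta_t^*\|\le\bar\eta.$$
This difference is $2k$-sparse. With (1) and Lemma 1, the bound also proves the claim in Section 6.2 about regret without a shift.

**Thresholding.** Let $\theta_t$ be the thresholded vector. Each surviving entry outside $J$ is an estimation error larger than $\tau_0$. Hence
$$\|(\theta_t)_{J^c}\|_1\le\frac{\bar\eta^2}{\tau_0}\,\mathbb 1\{\tau_0<\bar\eta\},\qquad\|(\theta_t-\theta_t^*)_J\|\le\bar\eta+\sqrt k\,\tau_0.$$
In Proposition 1, the choices $\tau_0=\bar\eta$ and $\tau_0=R^{1/2}k^{-1/4}\bar\eta$ give the first two terms of $\Psi(\bar\eta)$.

For $b>0$, consider $\tau_0=b/2$. A discarded entry with $|\theta^*_{t,j}|\ge b$ has $|\theta^*_{t,j}|$ at most twice its estimation error. Every other discarded entry has $|\theta^*_{t,j}|\le\lambda$. Therefore
$$\|(\theta_t-\theta_t^*)_J\|\le2\bar\eta+\sqrt k\,\lambda\le3\bar\eta.$$
If $b\ge2\bar\eta$, no false positive survives, and the regret is at most $6\sqrt\Lambda\,T\bar\eta$. If $b<2\bar\eta$, then $\bar\eta\le R\bar\eta^2/b$, and the regret is at most $10\sqrt\Lambda\,TR\bar\eta^2/b$. Choosing the best of the three thresholds proves the theorem. ∎

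### B.4 Technical results

**(F1) Gaussian concentration** (Davidson and Szarek, 2001). A $K$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-u^2/(2K^2)}$. A standard Gaussian $p\times q$ matrix has norm above $\sqrt p+\sqrt q+u$ with probability at most $e^{-u^2/2}$.

**(F2) Bernstein's inequality.** Take $n$ i.i.d. variables bounded by $K$ in magnitude, with variance at most $v$. With probability at least $1-2e^{-x}$, their average is within $\sqrt{2vx/n}+2Kx/n$ of its mean.

**(F3) Subgaussian projections** (Hsu, Kakade and Zhang, 2012). Let $\xi$ have independent centered $\sigma$-subgaussian entries, and let $P$ be an orthogonal projection of rank at most $r$. Then $\|P\xi\|^2\le\sigma^2(r+2\sqrt{rx}+2x)$ with probability at least $1-e^{-x}$.

**(F4) Mehler's formula.** For $|r|<1$, let $K_r(x,y)$ be the density at $x$ of $N(ry,1-r^2)$ with respect to $N(0,1)$. Then $K_r(x,y)=\sum_ir^ih_i(x)h_i(y)$, where the $h_i$ are the orthonormal Hermite polynomials. Consequently, if $A,A'$ are jointly Gaussian standard variables with correlation $\varrho$,
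$$\mathbb E[K_r(A,y)K_r(A',y)]=K_{r^2\varrho}(y,y).$$
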